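# Rank-width in logarithmic space, and the complexity of $k$-core on dense graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphs of bounded treewidth can be decomposed, and their monadic second-order (MSO) properties decided, in deterministic logarithmic space. We prove the same for bounded rank-width, or equivalently bounded clique-width. For each fixed $w$, a logspace algorithm either reports that a graph has rank-width greater than $w$ or outputs a rank decomposition of minimum width. Moreover, each fixed MSO formula, with quantifiers over vertices and vertex sets, can be evaluated and its solutions counted in logspace on graphs of rank-width at most $w$. No decomposition is given as input. To our knowledge, the best previous bound below polynomial time was **NC**, for an approximate decomposition. We apply these results to the $k$-core. On graphs of bounded rank-width, membership in the $k$-core is in **L** for each fixed $k$, and in $\mathbf{NC}^2$ when $k$ is part of the input. In the latter case, it is at least as hard as Tree Evaluation already for rank-width one.

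**Keywords:** rank-width · clique-width · logarithmic space · monadic second-order logic · core decomposition

## 1 Introduction

The *$k$-core* of a graph is what remains after vertices of degree less than $k$ are deleted for as long as possible. This process takes linear time, but predicting its outcome is **P**-complete for every $k\ge3$ [1].

Couto and Fernandes [11] asked which graph parameters remove this obstacle. They observed that membership in the $k$-core is expressible in MSO. For bounded treewidth, a parallel algorithm then follows from the meta-theorem of Bannach and Tantau [2], and a logspace algorithm from that of Elberfeld, Jakoby and Tantau [13]. They reached some dense graphs, namely chordal graphs with bounded $k$, by trimming cliques until the treewidth is bounded. They also identified the computation of the decomposition as the bottleneck of the approach.

Dense graphs have a width theory of their own. *Rank-width* and *clique-width* are bounded on the same classes. These include all classes of bounded treewidth, as well as cliques, cographs and distance-hereditary graphs. On such classes, every MSO property is decidable in polynomial time [8, 20]. This raises the question of whether the logspace theorem of [13] holds there too.

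Once a decomposition is available, the graph can be encoded in a labeled tree, so the difficulty is again the decomposition. A separator with $w$ vertices is written down with $w\lg n$ bits, and its sides are recovered by undirected connectivity. A cut of rank $w$ may be crossed by edges at every vertex, and the standard algorithm finds such cuts by submodular minimization. In this paper we compute the decomposition in logarithmic space.

### 1.1 Contributions

Our main results are that, for fixed $w$, graphs of rank-width at most $w$ can be recognized and optimally decomposed in logspace (Theorem 12), and that each fixed MSO problem on them can be solved in logspace (Theorem 10). In parameterized terms, these problems are in **XL**. The constant in front of $\lg n$ depends on the parameters, so we do not claim membership in **para-L**. Table 1 lists these results and their consequences for the $k$-core.

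| Problem, for rank-width at most a fixed $w$ | Upper bound | Lower bound |
|---|---|---|
| Recognition and optimal decomposition | **FL** (Thm. 12) | |
| Deciding or counting for a fixed MSO formula | **L** / **FL** (Thm. 10) | **L**-hard for some formula and $w$ (Cor. 15) |
| $k$-core, $k$ fixed | **L** (Thm. 14) | **L**-hard if $k\ge2$ and $w\ge k+1$ (Cor. 15) |
| $k$-core, $k$ in the input | $\mathbf{NC}^2$ (Thm. 14) | Tree Evaluation-hard for $w=1$ (Thm. 16) |

*Table 1. Summary of the results.*

The algorithm splits the vertex set from the top down. After many splits, the current set is an intersection of many cuts and is too expensive to store. We show that a set of low rank is a union of components of an undirected graph with an $O(\lg n)$-bit description, and that each such component has bounded rank. The algorithm can therefore move to a single component and forget all earlier cuts.

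### 1.2 Related work

*Computing rank-width.* Oum and Seymour [20] introduced rank-width and gave the first approximation algorithm. We use their splitting argument in Lemma 3. Hliněný and Oum [15] compute optimal decompositions in cubic time for fixed $w$, and Korhonen and Sokołowski [16] in almost-linear time. Das, Dasgupta, Enduri and Reddy [12] gave an **NC** algorithm that approximates rank-width within a constant factor for fixed $w$. Our passage from approximate to optimal width follows the method of Bojańczyk and Pilipczuk [4] for treewidth, and uses a structural lemma from [16].

*Cuts and flips.* Grohe and Neuen [14] showed that a low-rank cut becomes a union of components after a *flip*, which complements the adjacency between certain color classes. Their colors come from color refinement. Levet, Rombach and Sieger [17] built on this to canonize graphs of bounded rank-width in $\mathbf{TC}^2$. Bojańczyk et al. [5] describe low-rank sets by directed reachability in flipped graphs. Lemma 6 is a version of the Grohe–Neuen lemma with a bounded number of colors, obtained from one round of counting. The bound on the number of colors keeps both the descriptions and the ranks of the components small.

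*Hardness of $k$-core.* In addition to **P**-completeness, lower bounds are known in the dynamic [10] and distributed [3] settings. For each $k\ge2$, the problem is **L**-hard on interval graphs of pathwidth $k$ [11].

*Organization.* Section 2 collects definitions and known results. Section 3 constructs short descriptions of cuts. Section 4 proves the main theorems and the upper bounds for $k$-core. Section 5 contains the lower bounds, and Section 6 the open problems.

## 2 Preliminaries

Graphs are finite, simple and undirected unless stated otherwise. The input graph $G$ has vertex set $V=[n]$ with $n\ge2$. We write $a(u,v)=1$ if $uv$ is an edge, and $a(u,v)=0$ otherwise. Components are identified with their vertex sets. In the problem $k$-core, we are given $G$, a vertex $u$ and an integer $k$, and must decide whether $u$ is in the $k$-core of $G$.

*Logarithmic space.* The classes **L** and **FL** consist of the languages and functions computable in deterministic space $O(\lg n)$. They are closed under a constant number of compositions. A parameterized problem is in **XL** if it is in **L** for each value of the parameter.

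**Lemma 1 (Reingold [21]).** *Deciding whether two vertices of an undirected graph lie in the same component is in* **L**.

*Monadic second-order logic.* Our MSO formulas quantify over vertices and sets of vertices. They may use adjacency, unary predicates given with the input, and tests of the form $|X|\equiv i\pmod p$ for constants $i$ and $p$. The *histogram* of a formula $\varphi(X_1,\dots,X_d)$ lists, for each $(n_1,\dots,n_d)$, the number of satisfying tuples with $|X_j|=n_j$ for all $j$. For $d=0$, it is the truth value of $\varphi$.

We need the logspace version of Courcelle's theorem only for trees. A *labeled tree* is a rooted binary tree with left and right children, whose nodes have labels from a fixed finite alphabet. On such trees, the modular tests and the preorder of the nodes are definable in plain MSO.

**Lemma 2 (Elberfeld, Jakoby and Tantau [13]).** *For each fixed MSO formula, its histogram on a given labeled tree can be computed in* **FL**.

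*Rank-width.* The *matrix of* $X\subseteq V$ is $(a(u,v))_{u\in X,\,v\notin X}$, and the *cut-rank* $\rho(X)$ is its rank over $\mathrm{GF}(2)$. Moving one vertex across the cut changes $\rho$ by at most one. The function $\rho$ is symmetric and submodular [20]:
$$\rho(X)=\rho(V\setminus X),\qquad \rho(X\cap Y)+\rho(X\cup Y)\le\rho(X)+\rho(Y).$$

A *rank decomposition* of $G$ is a rooted tree $T$ whose leaves are the vertices of $G$ and whose internal nodes have two children each. For a node $t$, let $V_t$ be the set of leaves below $t$. The *width* of $T$ is $\max_t\rho(V_t)$, and the *rank-width* $\mathrm{rw}(G)$ is the minimum width of a rank decomposition. Clique-width and treewidth satisfy $\mathrm{rw}\le\mathrm{cw}\le2^{\mathrm{rw}+1}-1$ [20] and $\mathrm{rw}\le\mathrm{tw}+1$ [19].

The next lemma is essentially from [20]. We include a proof of the form we need.

**Lemma 3.** *Let $w\ge1$, $\mathrm{rw}(G)\le w$ and $\rho(X)>3w$. There are sets $A\subseteq Z_0\subseteq V$, with $|A|\le\rho(X)$ and $\rho(Z_0)\le w$, that have the following property. Whenever $A\subseteq Z\subseteq Z_0$ and $\rho(Z)\le w$, both $\rho(X\cap Z)$ and $\rho(X\setminus Z)$ are smaller than $\rho(X)$.*

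*Proof.* Let $B\subseteq V\setminus X$ index a basis of the columns of the matrix of $X$, so $|B|=\rho(X)>3w$. In a decomposition of width at most $w$, walk down from the root, always choosing a child that contains at least half of the current elements of $B$. Stop at the first node $t$ with $|B\cap V_t|\le2|B|/3$. Such a node exists because $|B|\ge2$, and it satisfies $|B\cap V_t|>|B|/3$. Let $Z_0=V_t$ and $A=B\cap Z_0$. Both $A$ and $B\setminus A$ have more than $w$ elements.

Take $Z$ as in the statement. The set $B\setminus A$ is disjoint from $X\cup Z$, and its columns remain independent in the matrix of $X\cup Z$. Hence $\rho(X\cup Z)>w$, and
$$\rho(X\cap Z)\le\rho(X)+\rho(Z)-\rho(X\cup Z)<\rho(X).$$
The same argument, with $V\setminus Z$ in place of $Z$ and $A$ in place of $B\setminus A$, gives $\rho(X\setminus Z)<\rho(X)$. ∎

## 3 Short descriptions of low-rank cuts

In this section and in Section 4.1, fix $w\ge1$ and let
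$$r=3w,\qquad q=3\cdot4^r.$$

Across a cut of low rank, adjacency depends only on the types of the two endpoints, where the number of types is bounded. If the dependence were symmetric in the two types, a flip would remove all edges across the cut. In general, it also matters which endpoint is on which side. We deal with this by orienting the asymmetric pairs and comparing scores, as one does in a tournament.

**Definition 4.** A *code* is a tuple $c=(S,\beta,\theta,F)$, where

- $S\subseteq V$ has at most $2r$ vertices;
- $\beta\colon2^S\times2^S\to\{0,1\}$ and $\theta\colon2^S\to\{-n,\dots,n\}$ are functions;
- $F$ is a symmetric $0/1$ matrix with rows and columns indexed by $2^S\times\{-1,0,1\}$.

The code determines the following objects.

1. The *type* of a vertex $u$ is $\tau(u)=N_G(u)\cap S$.
2. A pair $\{u,v\}$ is *skew* if $\beta(\tau(u),\tau(v))\ne\beta(\tau(v),\tau(u))$. A skew pair is oriented from $u$ to $v$ if $a(u,v)\ne\beta(\tau(u),\tau(v))$. This gives each skew pair exactly one direction.
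3. The *score* $s(u)$ is the number of these arcs entering $u$ minus the number leaving $u$.
4. The *color* of $u$ is $\chi(u)=\big(\tau(u),\ \operatorname{sign}(s(u)-\theta(\tau(u)))\big)$.
5. The *flipped graph* $G_c$ has vertex set $V$. Distinct vertices $u$ and $v$ are adjacent in it if $a(u,v)\ne F(\chi(u),\chi(v))$.

There are at most $q$ colors, and $G_c$ is undirected because $F$ is symmetric. A code has $2^{O(w)}\lg n$ bits. Scores, colors and adjacency in $G_c$ can be computed on demand in that space. By Lemma 1, so can the components of $G_c$.

**Lemma 5.** *If $Z$ is a union of components of $G_c$, then $\rho(Z)$ is the rank of the submatrix of $F$ with rows $\chi(Z)$ and columns $\chi(V\setminus Z)$. In particular, $\rho(Z)\le q$.*

*Proof.* No edge of $G_c$ leaves $Z$, so $a(u,v)=F(\chi(u),\chi(v))$ for all $u\in Z$ and $v\notin Z$. The matrix of $Z$ is thus obtained from that submatrix by repeating rows and columns. ∎

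**Lemma 6.** *If $\rho(X)\le r$, then $X$ is a union of components of $G_c$ for some code $c$.*

*Proof.* Let $S$ consist of the vertices indexing a row basis and a column basis of the matrix of $X$. Two vertices of $X$ with the same type agree on the column basis, so their rows are equal. Likewise, two vertices outside $X$ with the same type have equal columns. Hence we can choose $\beta$ such that
$$a(u,v)=\beta(\tau(u),\tau(v))\qquad\text{for all }u\in X,\ v\notin X.\tag{1}$$
By (1), no arc leaves $X$.

For $Y\subseteq V$, let $s(Y)=\sum_{u\in Y}s(u)$. Let $\mathrm{out}(Y)$ be the number of arcs leaving $Y$, and let $\mathrm{skew}(Y)$ be the number of skew pairs with exactly one vertex in $Y$. Arcs inside $Y$ contribute zero to $s(Y)$, so
$$s(Y)=\mathrm{skew}(Y)-2\,\mathrm{out}(Y).$$
Whether a pair is skew depends only on its types. Thus $\mathrm{skew}(Y)$ depends only on how many vertices of each type $Y$ contains. If these numbers are the same for $Y$ and $X$, then
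$$s(Y)=s(X)-2\,\mathrm{out}(Y).\tag{2}$$

Suppose that $u\in X$ and $u'\notin X$ have the same type. Applying (2) to $Y=(X\setminus\{u\})\cup\{u'\}$ gives $s(u')\le s(u)$. For each type, let $\theta$ be the minimum score of a vertex of that type in $X$, or $n$ if there is none. Then $s(u)\ge\theta(\tau(u))$ inside $X$, and $s(u)\le\theta(\tau(u))$ outside $X$. It follows that two vertices of the same color on opposite sides of the cut have the same score.

We claim that adjacency across the cut depends only on the *unordered* pair of colors. Suppose it does not. By (1), there are then $u,v\in X$ and $u',v'\notin X$ such that
$$\chi(u)=\chi(u'),\qquad\chi(v)=\chi(v'),\qquad a(u,v')\ne a(v,u').$$
By (1) again, $\beta(\tau(u),\tau(v))\ne\beta(\tau(v),\tau(u))$. So $\tau(u)\ne\tau(v)$, the four vertices are distinct, and $\{u,v'\}$ is skew. Since no arc leaves $X$, this pair is oriented from $v'$ to $u$.

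Let $Y=(X\setminus\{u,v\})\cup\{u',v'\}$. It has as many vertices of each type as $X$, and $s(Y)=s(X)$. By (2), no arc leaves $Y$. But the arc from $v'$ to $u$ leaves $Y$. This contradiction proves the claim.

By the claim, there is a symmetric matrix $F$ with $a(u,v)=F(\chi(u),\chi(v))$ for all $u\in X$ and $v\notin X$. For $c=(S,\beta,\theta,F)$, no edge of $G_c$ leaves $X$. ∎

A code does not say which of the components belong to $X$, and listing them could take $\Omega(n)$ bits. For the purpose of splitting a set, the following unions of components are enough.

Given a code $c$, a set $\Gamma$ of colors and a set $A$ of at most $q+1$ vertices, let $Z(c,\Gamma,A)$ be the union of the components of $G_c$ that contain a vertex of $A$ or a vertex whose color is not in $\Gamma$. We call such a set *short*. Its description has $2^{O(w)}\lg n$ bits, and membership in it can be tested in that space.

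**Lemma 7.** *If $\mathrm{rw}(G)\le w$ and $3w<\rho(X)\le q+1$, then some short set $Z$ satisfies $\rho(X\cap Z)<\rho(X)$ and $\rho(X\setminus Z)<\rho(X)$.*

*Proof.* Take $A$ and $Z_0$ from Lemma 3. By Lemma 6, there is a code $c$ such that $Z_0$ is a union of components of $G_c$. Let $\Gamma=\chi(V\setminus Z_0)$ and $Z=Z(c,\Gamma,A)$.

Every vertex of $A$, and every vertex whose color is not in $\Gamma$, lies in $Z_0$. Hence $A\subseteq Z\subseteq Z_0$, and so $\chi(Z)\subseteq\chi(Z_0)$. By the definition of $Z$, we also have $\chi(V\setminus Z)\subseteq\Gamma=\chi(V\setminus Z_0)$. Lemma 5 now gives $\rho(Z)\le\rho(Z_0)\le w$, and Lemma 3 applies to $Z$. ∎

## 4 Parameterization by rank-width

### 4.1 An approximate decomposition

We compute the decomposition one root-to-leaf path at a time. Algorithm 1 follows the path that ends at a given vertex $v$. The word "first" refers to the lexicographic order of descriptions.

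**Algorithm 1.** Visit the sets of the decomposition that contain $v$.

```text
 1  X ← V
 2  while X ≠ {v} do
 3      X ← whichever of {min X} and X \ {min X} contains v
 4      while ρ(X) > 3w do
 5          Z ← first short set with ρ(X ∩ Z) < ρ(X) and ρ(X \ Z) < ρ(X)
 6          if there is no such Z then reject
 7          X ← whichever of X ∩ Z and X \ Z contains v
 8      c ← first code such that X is a union of components of G_c
 9      while X is not a single component of G_c do
10          D ← the component of G_c inside X whose minimum is largest
11          X ← whichever of D and X \ D contains v
```

**Proposition 8.** *If $\mathrm{rw}(G)\le w$, no run of Algorithm 1 rejects. If no run rejects, the values taken by $X$ over all runs are the sets $V_t$ of a rank decomposition of width at most $q+1$.*

*Proof.* Whenever line 2 is reached, $X$ is either $V$ or a component of a flipped graph. So $\rho(X)\le q$ by Lemma 5. After line 3 we have $\rho(X)\le q+1$, and line 7 only decreases $\rho(X)$. If $\mathrm{rw}(G)\le w$, Lemma 7 therefore provides the set required in line 5. The code in line 8 exists by Lemma 6. In lines 9–11, the set $X$ is a union of components of $G_c$, so $\rho(X)\le q$. Thus every value of $X$ has cut-rank at most $q+1$.

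Each of lines 3, 7 and 11 divides $X$ into two nonempty parts and keeps the one containing $v$. In line 7, the parts are nonempty because neither of them equals $X$. The division is determined by the earlier values of $X$ and does not otherwise depend on $v$. Hence the runs for two vertices coincide until a division separates those vertices. Since $X$ shrinks at every step, a run that does not reject ends at $\{v\}$. The runs together form a binary tree with root $V$ whose leaves are the singletons. ∎

**Theorem 9.** *Given $G$ and $w\ge1$, a deterministic algorithm using $2^{O(w)}\lg n$ space either correctly reports that $\mathrm{rw}(G)>w$, or outputs a rank decomposition of $G$ of width at most $3\cdot64^w+1$.*

*Proof.* We first explain how Algorithm 1 stores $X$.

- At line 2, we store a flag if $X=V$. Otherwise we store a code $c$ such that $X$ is the component of $v$ in $G_c$.
- Line 3 adds one vertex and one bit.
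- The loop in lines 4–7 runs at most $q+1$ times. Each iteration adds the description of one short set and one bit.
- In lines 9–11, components are discarded in decreasing order of their minima, until the component of $v$ is chosen or is the only one left. It suffices to add the new code and the minimum of the last discarded component.

When the loop in lines 9–11 ends, $X$ is the component of $v$ in the new flipped graph. We keep the new code and erase the rest of the description. The description therefore never exceeds $2^{O(w)}\lg n$ bits, however many times line 2 is reached.

Membership in $X$ is decided by connectivity tests in the stored flipped graphs. These tests run one after another, and each flipped graph is defined directly from $G$. To compute a cut-rank, or to find that it exceeds $q+1$, we enumerate all square submatrices of order at most $q+2$. Lines 5 and 8 enumerate descriptions and test each of them. All these subroutines are nested to a constant depth, and each uses $2^{O(w)}\lg n$ space.

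To produce the output, first run Algorithm 1 for every $v$, and report $\mathrm{rw}(G)>w$ if some run rejects. Otherwise, name each set $X$ of the decomposition by the pair $(\min X,|X|)$. Sets with the same minimum are nested, so the names are distinct. Run the algorithm again for every $v$. Whenever it passes from $X$ to a set $X'$ with $\min X'=v$, print the names of $X$ and $X'$. This prints each edge of the tree exactly once. Proposition 8 gives the correctness, and $q=3\cdot64^w$. ∎

### 4.2 Monadic second-order logic

We now use the standard encoding of a graph in a tree, as in [8], and check that it can be computed in logspace.

Let $T$ be a rank decomposition of width at most a constant $\ell$, with the children of each node ordered. Two vertices of $V_t$ are in the same *class of $t$* if they have the same neighbors outside $V_t$. There are at most $2^\ell$ classes, which we number in the order of their minima. Each class of a node lies inside one class of its parent. Adjacency between the sets of two siblings depends only on the classes. The *parse tree* is $T$ with the following labels:

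- each non-root node records the map from its classes to the classes of its parent;
- each internal node records the adjacency table between the classes of its two children;
- each leaf records the unary predicates of its vertex.

The alphabet is finite. Membership in $V_t$ is tested by following parent pointers, and two vertices are compared by scanning $V\setminus V_t$. Thus the parse tree is computable in **FL** from $G$ and $T$.

Adjacency in $G$ is MSO-definable in the parse tree. Given leaves $u$ and $v$, the formula uses set variables to guess their classes along the paths to the children of their lowest common ancestor. It checks these classes against the recorded maps, and then reads the table at that ancestor.

**Theorem 10.** *For each fixed $w$ and each fixed MSO formula $\varphi$, the histogram of $\varphi$ on a given graph of rank-width at most $w$ can be computed in* **FL**. *In particular, MSO model checking parameterized by the formula and by rank-width, or by the formula and by clique-width, is in* **XL**.

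*Proof.* Compute a decomposition by Theorem 9, and then its parse tree. In $\varphi$, restrict all variables to leaves and replace adjacency by the formula above. The resulting formula has the same satisfying tuples on the parse tree as $\varphi$ has on $G$. Apply Lemma 2. ∎

### 4.3 An optimal decomposition

A *factor* of a rank decomposition is a set of the form $V_x$, or of the form $V_x\setminus V_y$ with $y$ a descendant of $x$. We use the Dealternation Lemma for rank-width.

**Lemma 11 (Korhonen and Sokołowski [16]).** *For every $\ell$ there is an $f$ with the following property. If $T$ is a rank decomposition of $G$ of width at most $\ell$, then $G$ has a rank decomposition $T'$ of minimum width such that, for every node $t$ of $T$, the set $V_t$ is a disjoint union of at most $f$ factors of $T'$.*

**Theorem 12.** *For each fixed $w$, a logspace algorithm decides whether $\mathrm{rw}(G)\le w$ and, if so, outputs a rank decomposition of $G$ of width $\mathrm{rw}(G)$.*

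*Proof.* Apply Theorem 9. Unless it reports $\mathrm{rw}(G)>w$, we obtain a decomposition $T$ of constant width. Let $f$ and $T'$ be given by Lemma 11. We show that $T'$ can be drawn along $T$ with a bounded amount of information at each node, so that an MSO formula can find such a drawing.

For a set $U$ of nodes of $T'$, let $d(U)$ be the number of edges of $T'$ with exactly one end in $U$. For a node $t$ of $T$, call $U$ *$t$-admissible* if the leaves of $T'$ in $U$ are exactly those of $V_t$. Every factor is the set of leaves in some $U$ with $d(U)\le2$. Taking a union of such sets gives a $t$-admissible set with $d\le2f$. Let $U_t$ be a $t$-admissible set that minimizes $d$ and, subject to that, has minimum size. At the root of $T$, this is the set of all nodes of $T'$.

Suppose that $x$ is a child of $t$. Then $U_x\cap U_t$ is $x$-admissible and $U_x\cup U_t$ is $t$-admissible. Since $d$ is submodular, $d(U_x\cap U_t)\le d(U_x)$. The choice of $U_x$ then gives $U_x\subseteq U_t$.

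Suppose that $x$ and $y$ are siblings. Then $U_x\setminus U_y$ is $x$-admissible and $U_y\setminus U_x$ is $y$-admissible. The cut inequality
$$d(U_x\setminus U_y)+d(U_y\setminus U_x)\le d(U_x)+d(U_y)$$
shows that both sets are minimizers. By minimality of size, $U_x\cap U_y=\varnothing$.

Place each node of $T'$ at the lowest node $t$ of $T$ such that $U_t$ contains it. Each leaf $v$ of $T'$ is placed at the leaf $v$ of $T$. Route each edge of $T'$ along the path of $T$ between the places of its ends. The edge from $t$ to its parent carries $d(U_t)\le2f$ routes.

Let $P$ be the set of nodes placed at $t$, so $d(P)\le6f$. The set $P$ induces a forest, and its nodes have degree three in $T'$, except possibly for one leaf and the root. If $P$ is nonempty, it follows that
$$d(P)\ge(3|P|-3)-2(|P|-1)=|P|-1.$$
Hence $|P|\le6f+1$. Moreover, at most $3f$ routes have $t$ as an interior node.

Subdivide each edge of $T'$ once for each interior node of its route, and place the new nodes accordingly. With $b=9f+1$, we have obtained a tree $R$ with these properties:

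1. its nodes belong to $V(T)\times[b]$, and the first coordinates of adjacent nodes are equal or adjacent in $T$;
2. its maximum degree is at most three, and its leaves are exactly the nodes $(v,1)$ with $v\in V$;
3. for each of its edges, the set of leaves on one side has cut-rank at most $\mathrm{rw}(G)$.

A graph satisfying property 1 is encoded by $O(b^2)$ subsets of $V(T)$, and a set of its nodes by $b$ subsets. The condition $\rho(Z)\le j$ says that the matrix of $Z$ has no nonsingular submatrix of order $j+1$, which is expressible using adjacency. So, for each $j\le w$, there is an MSO formula $\psi_j$ on the parse tree stating that its free set variables encode a tree with properties 1–3, with $j$ in place of $\mathrm{rw}(G)$.

We have shown that $\psi_j$ is satisfiable if $\mathrm{rw}(G)\le j$. Conversely, any solution gives a rank decomposition of width at most $j$: suppress the nodes of degree two, and subdivide one edge to create a root.

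Use Lemma 2 to find the least $j\le w$ for which $\psi_j$ is satisfiable, and report $\mathrm{rw}(G)>w$ if there is none. The lexicographically least solution of $\psi_j$, with respect to the preorder of $T$, is MSO-definable. Each of its bits can therefore be computed by marking one node and applying Lemma 2 again. Finally, converting $R$ into a rank decomposition requires only traversals of a tree, which are in **FL**. ∎

### 4.4 Consequences

**Corollary 13.** *For each fixed $w$, the following problems can be solved in logspace.*

1. *Computing the independence, clique, domination and feedback vertex numbers of a graph of clique-width at most $w$, and deciding its colorability with a fixed number of colors.*
2. *Recognizing any fixed vertex-minor-closed class of graphs of rank-width at most $w$.*
3. *Deciding any fixed MSO property, such as reachability between two marked vertices, on loopless digraphs of directed clique-width at most $w$.*

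*Proof.* The problems in item 1 are read off the histograms of fixed formulas.

For item 2, graphs of rank-width at most $w$ are well-quasi-ordered by vertex-minors [18]. Among these graphs, the class is therefore defined by finitely many excluded vertex-minors. Containing a fixed vertex-minor is expressible in MSO with parity tests [9]. Apply Theorems 12 and 10.

For item 3, replace each vertex $u$ by a path $u^-u^0u^+$, marking the three positions with unary predicates. Replace each arc $uv$ by the edge $u^+v^-$. The digraph is first-order definable on the vertices $u^0$. A clique-width expression gives a binary tree in which each $V_t$ has at most $w$ classes of vertices with the same in-neighbors and out-neighbors outside $V_t$. Expanding each leaf into three leaves gives a rank decomposition of the new graph of width at most $2w$. Apply Theorem 10. ∎

We now return to the $k$-core. Rank-width does not bound the degeneracy, so large values of $k$ are nontrivial and need a separate argument.

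**Theorem 14.** *Fix $w$. On graphs of rank-width at most $w$, the problem $k$-core is in* **L** *for each fixed $k$, and in $\mathbf{NC}^2$ when $k$ is part of the input.*

*Proof.* A vertex $u$ is in the $k$-core if and only if it belongs to a set $K$ in which every vertex has at least $k$ neighbors. For fixed $k$ this is an MSO property [11], and Theorem 10 applies.

For general $k$, compute a parse tree as in Section 4.2. Given $K$, a node $t$ and a class $i$ of $t$, let $I_t(i)$ be the number of vertices of $K$ in that class. Let $O_t(i)$ be the number of neighbors in $K\setminus V_t$ of any vertex in that class. Write $\pi_x$ for the class map of a node $x$. If $t$ has children $x$ and $y$ and adjacency table $\alpha$, then
$$I_t(i)=\sum_{\pi_x(j)=i}I_x(j)+\sum_{\pi_y(j)=i}I_y(j),\qquad O_x(j)=O_t(\pi_x(j))+\sum_{j'}\alpha(j,j')\,I_y(j'),$$
and symmetrically for $O_y$.

We require $O=0$ at the root, $I\in\{0,1\}$ at each leaf, $I=1$ at $u$, and $O\ge k$ at each leaf with $I=1$. The equations determine all values from the values of $I$ at the leaves. Hence these constraints are satisfiable if and only if a suitable $K$ exists.

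The values at one node occupy $O(\lg n)$ bits. A nondeterministic logspace machine with an auxiliary stack can guess and check them during one depth-first traversal, in polynomial time. The problem is thus in $\mathbf{LogCFL}\subseteq\mathbf{NC}^2$ [22, 23]. ∎

## 5 Lower bounds

For each $k\ge2$, the problem $k$-core is **L**-hard under $\mathbf{NC}^1$ reductions on graphs of pathwidth $k$ [11]. These graphs have rank-width at most $k+1$, so the first bound in Theorem 14 is tight.

**Corollary 15.** *For fixed $k\ge2$ and $w\ge k+1$, the problem $k$-core on graphs of rank-width at most $w$ is* **L**-*complete under $\mathbf{NC}^1$ reductions.*

Next we show what a logspace algorithm for unbounded $k$ would imply. In *Tree Evaluation* [7], the input is a complete binary tree of height $h\ge1$ and an integer $N\ge2$. Each leaf has a value in $\{0,\dots,N-1\}$. Each internal node has an explicit table that maps the values of its children to a value in the same range. We ask whether the root has value $0$. Cook and Mertz [6] solve this problem in $O(\lg n\,\lg\lg n)$ space on inputs of length $n$. To our knowledge, it is not known to be in **L**.

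**Theorem 16.** *Tree Evaluation reduces in logspace to $k$-core, with $k$ in the input, on graphs of rank-width at most one.*

*Proof.* Let $M=N^3$. A *counter formula* is a rooted tree of gates, each with at most two children. Each gate $g$ has a nondecreasing function $\phi_g\colon\{0,\dots,2M\}\to\{0,\dots,M\}$. Its value $\mathrm{val}(g)$ is $\phi_g$ applied to the sum of the values of its children, where an empty sum is $0$.

*From tables to counters.* For each node of the instance, with value $x$, we build counter formulas for $x$ and for $\bar x=N-1-x$. Leaves use constant functions.

Consider an internal node whose children have values $x$ and $y$. Regard its table as a function $p$ of $z=x+Ny$. A constant number of gates compute $z$ and $\bar z=\bar x+N\bar y=N^2-1-z$. The function $z\mapsto p(z)+Nz$ is nondecreasing and bounded by $M$, and
$$p(z)=\big(p(z)+Nz\big)+N\bar z-N(N^2-1).$$
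So $p(z)$ is computed with a constant number of further gates. Outside the arguments that can occur, we extend each gate function monotonically within $\{0,\dots,M\}$. The same construction works for $N-1-p(z)$.

Each formula uses fresh copies of four formulas from the level below. The formula for the root thus has $O(4^h)$ gates, which is polynomial in the input length. Its gates have addresses of $O(h)$ bits, so it can be built in logspace.

*From counters to thresholds.* We construct a graph $H$ with a threshold at each vertex. A vertex is deleted once the number of its deleted neighbors reaches its threshold.

For each gate $g$, create three independent sets $A_g$, $B_g$ and $C_g$. For each *index* $j\in[M]$, there is one vertex in $A_g$, there are $M+1$ vertices in $B_g$, and there is one vertex in $C_g$. Add all edges between $A_g$ and $B_g$, and between $B_g$ and $C_g$. If $g$ has a parent $g'$, also add all edges between $C_g$ and $A_{g'}$.

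Let $\sigma_g(j)$ be the least $m$ with $\phi_g(m)\ge j$, or $2M+1$ if there is none. The vertices of index $j$ receive these thresholds:
$$A_g:\ \sigma_g(j)+(M+1)(j-1),\qquad B_g:\ 2j-1,\qquad C_g:\ (M+1)j.$$
We claim that, for each gate $g$, the deleted vertices of its three sets are exactly those of index at most $\mathrm{val}(g)$. Write $x=\mathrm{val}(g)$, and let $m$ be the sum of the values of the children of $g$.

To see that these vertices are deleted, use induction from the leaves upward, and then on $j\le x$. Since $m\ge\sigma_g(j)$, the vertex of index $j$ in $A_g$ reaches its threshold. The vertices of index $j$ in $B_g$ then have at least $j+(j-1)$ deleted neighbors. After their deletion, the vertex of index $j$ in $C_g$ has at least $(M+1)j$ deleted neighbors.

Conversely, suppose that only the claimed vertices have been deleted so far, and let $j>x$. Then $m<\sigma_g(j)$. The numbers of deleted neighbors of a vertex of index $j$ in $A_g$, $B_g$ and $C_g$ are, respectively, at most
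$$m+(M+1)x,\qquad 2x,\qquad (M+1)x+M.$$
Each is below the corresponding threshold. This proves the claim.

*From thresholds to the $k$-core.* Let $k$ be the number of vertices of $H$. To a vertex $v$ with threshold $\vartheta(v)$, attach $k-1+\vartheta(v)-d_H(v)\ge0$ new copies of $K_{k+1}$, each by a single edge. These cliques belong to the $k$-core. The degree of $v$ is now $k-1+\vartheta(v)$, so it falls below $k$ exactly when at least $\vartheta(v)$ of its neighbors in $H$ have been deleted. Hence the vertex of index $1$ in $C_{\mathrm{root}}$ is in the $k$-core if and only if the root has value $0$. The graph has polynomial size and is computable in logspace.

It remains to bound its rank-width. The graph arises from a single vertex by adding pendant vertices and twins. Indeed, $H$ is a tree whose nodes have been replaced by sets of twins. Each attached clique is built from a pendant path with two edges by adding adjacent twins of its last vertex.

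When a pendant vertex or a twin $v'$ of $v$ is added, replace the leaf $v$ of the decomposition by a node with children $v$ and $v'$. This node has cut-rank at most one. The matrix of each other old node gains at most a zero or repeated row or column. So the rank-width remains at most one. ∎

## 6 Conclusion

We have extended the logspace versions of the theorems of Bodlaender and Courcelle from treewidth to rank-width. On graphs of bounded rank-width, an optimal decomposition and the solution of any fixed MSO problem are computable in logarithmic space. For the $k$-core, this gives a logspace algorithm when $k$ is fixed and an $\mathbf{NC}^2$ algorithm for arbitrary $k$.

Two questions remain. The first is whether the space can be reduced to $f(w)+O(\lg n)$, which would put rank-width in **para-L**. Our algorithm enumerates codes containing several vertex names, so it does not give this bound. The second is the exact complexity of $k$-core on graphs of bounded rank-width when $k$ is unbounded. Theorems 14 and 16 place it between Tree Evaluation and **LogCFL**.
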